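# Minimum Volume Enclosing Ellipsoids under Insertions and Deletions: The Trade-off between Approximation and Update Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of maintaining a small ellipsoid around a set $S\subseteq\mathbb R^d$ of at most $n$ points, with integer coordinates bounded by $\Delta$, while points are inserted and deleted. We exhibit constants $\rho_1=1$, $\rho_2\approx1.202$, $\rho_3\approx1.365,\dots$, with $\rho_L\sim\sqrt{L/e}$, that govern this problem.

For every $L$, we give a deterministic algorithm with amortized update time $n^{1/L}\,\mathrm{poly}(d,L,1/\epsilon,\log n\Delta)$. Whenever $S$ is full-dimensional, its ellipsoid has at most $((1+\epsilon)\rho_L)^{d+1}$ times the minimum volume. A core set with the same guarantee can be maintained as well.

Conversely, assume the randomized Strong Exponential Time Hypothesis, and fix $L\ge2$ and $\delta<1/(L-1)$. Then no algorithm with update time $n^\delta\,\mathrm{poly}(d,\log n\Delta)$ achieves a constant smaller than $\rho_L$. Under this hypothesis, the optimal approximation factor is thus determined for every exponent $\delta\in(0,1)$.

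## 1 Introduction

The minimum volume enclosing ellipsoid $\mathrm{MVEE}(S)$ of a finite set $S\subseteq\mathbb R^d$ is a standard affine invariant summary of $S$. It is used in experimental design, outlier detection and the rounding of polytopes. We ask how well it can be maintained when $S$ changes and $d$ is part of the input.

The set $S$ is initially empty, and each update inserts or deletes one point of $\{-\Delta,\dots,\Delta\}^d$. A known number $n$ bounds $|S|$ at all times. We call $S$ *full-dimensional* if its affine hull is $\mathbb R^d$. An ellipsoid $E\supseteq S$ is a *$\rho$-approximation* if

$$
\operatorname{vol}E\le\rho^{\,d+1}\operatorname{vol}\mathrm{MVEE}(S). \tag{1}
$$

Thus $\rho$ is essentially a ratio of linear sizes. The exponent $d+1$ comes from the usual lifting, and our lower bound is the same for the exponent $d$. Running times count bit operations, and $\log$ is the natural logarithm.

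For a fixed set, Khachiyan [15] gave a polynomial approximation scheme. Kumar and Yıldırım [16] showed that a $(1+\epsilon)$-approximation is determined by a *core set* of $O(d\log d+d/\epsilon)$ points, which they find in time linear in $n$. Later work reduced the size of the core set [7] and the running time [9, 20].

Less is known when $S$ changes. Dynamic $\epsilon$-kernels [5, 8] give a $(1+\epsilon)$-approximation with update time polylogarithmic in $n$, but exponential in $d$. The streaming algorithms of Woodruff and Yasuda [19] and of Makarychev, Manoj and Ovsiankin [17, 18] are polynomial in $d$, but allow only insertions. One may also split $S$ into many parts and summarize them separately. For the closely related determinant maximization problem, such summaries lose a power of $d$ per dimension [14]. We know of no earlier algorithm that supports both operations in time sublinear in $n$ and polynomial in $d$ with a factor $\rho$ independent of $d$.

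In this paper, we give such an algorithm, together with a matching conditional lower bound. Define

$$
\beta_1=1,\qquad \beta_{j+1}=\beta_je^{-\beta_j},\qquad f_L=\beta_2+\dots+\beta_L,\qquad \rho_L=e^{f_L/2}. \tag{2}
$$

Theorem 3.1 maintains a $(1+\epsilon)\rho_L$-approximation of every full-dimensional $S$, deterministically, in amortized time $n^{1/L}\,\mathrm{poly}(d,L,1/\epsilon,\log n\Delta)$. Theorem 4.1 shows that, under the randomized Strong Exponential Time Hypothesis (SETH), no constant below $\rho_L$ is possible with an exponent below $1/(L-1)$. Under SETH, the infimum of the factors achievable in amortized time $n^\delta\,\mathrm{poly}(d,\log n\Delta)$ is therefore a step function of $\delta$:

| $\delta$ | $[\frac12,1)$ | $[\frac13,\frac12)$ | $[\frac14,\frac13)$ | $[\frac1L,\frac1{L-1})$ |
|---|---|---|---|---|
| optimal factor | $e^{1/(2e)}\approx1.202$ | $\approx1.365$ | $\approx1.507$ | $\rho_L$ |

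In particular, under SETH, recomputing a $(1+\epsilon)$-approximation after every update has the optimal exponent of $n$ for every $\epsilon\le0.2$. At the other end, our algorithm achieves the factor $O(\sqrt{\log n})$ in time $\mathrm{poly}(d,\log n\Delta)$, where SETH rules out any constant factor.

The algorithm keeps $L$ nested ellipsoids and rebuilds them at geometrically spaced intervals, in the spirit of Bentley and Saxe [6]. Each is computed by a variant of the ascent methods of [15, 16]. The variant spreads its weight so that no point has large leverage, a property used for other purposes in [10]. Nested ellipsoids also appear in [17, 18], and chains of balls are used for streaming bounds on enclosing balls in [21]. The new ingredient is an inequality between the spectra of consecutive ellipsoids that survives deletions.

The lower bound follows the approach of [2, 4] to dynamic problems. It uses the disjointness protocol of Aaronson and Wigderson [1] in the manner of Abboud, Rubinstein and Williams [3]. Their reductions produce one point with an unusually large score. This is not enough here, since the volume must change in a constant fraction of all directions. We modify the protocol so that one satisfying assignment produces a tight frame for a large subspace, and we nest $L-1$ copies of the construction.

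Section 2 recalls the lifted formulation. Section 3 presents the algorithm, Section 4 proves the lower bound, and Section 5 discusses what remains open.

## 2 The Lifted Formulation

Let $D=d+1$. We identify a point $p\in\mathbb R^d$ with the vector $q=(p,1)\in\mathbb R^D$. All matrices in Sections 2 and 3 are of order $D$.

A positive definite matrix $P$ *covers* $q$ if $q^TP^{-1}q\le1$. We write $E(P)$ for the set of points of $\mathbb R^d$ that $P$ covers. A matrix $Q\succeq0$ is *feasible* for $S$ if $q^TQq\le1$ for all $q\in S$.

Let $\omega_d$ be the volume of the unit ball. By [16, Section 2 and Lemma 2.1], every full-dimensional $S$ has a feasible matrix $Q^*\succ0$ with

$$
\big(\operatorname{vol}\mathrm{MVEE}(S)\big)^2=\frac{\omega_d^2\,d^d}{D^D\det Q^*}. \tag{3}
$$

**Lemma 2.1** *If $S$ is full-dimensional and $P$ covers every point of $S$, then $E(P)$ is an ellipsoid and*
$$
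\operatorname{vol}E(P)\le\sqrt{\det(Q^*P)}\;\operatorname{vol}\mathrm{MVEE}(S).
$$

**Proof.** Let $\gamma$ be the last diagonal entry of $P$, and let $\Sigma$ be its Schur complement, so that $\det P=\gamma\det\Sigma$. For a suitable center $p_0$, block inversion gives
$$
q^TP^{-1}q=1/\gamma+(p-p_0)^T\Sigma^{-1}(p-p_0).
$$
Since $E(P)\supseteq S$, we have $\gamma>1$ and
$$
(\operatorname{vol}E(P))^2=\omega_d^2\det P\cdot\gamma^{-1}(1-1/\gamma)^d .
$$
The function $\gamma^{-1}(1-1/\gamma)^d$ attains its maximum $d^d/D^D$ at $\gamma=D$. Now apply (3). ∎

Put $\lambda=(D\Delta)^{-2D}$ and $\Gamma=D\Delta^2$, so that $\|q\|^2\le\Gamma$ for every input point.

**Lemma 2.2** *If $Q$ is feasible for a full-dimensional set of input points, then $\lambda Q\preceq I$.*

**Proof.** Let the columns of $U$ be $D$ linearly independent lifted points of the set. Then $|\det U|\ge1$ and $\|U\|_F\le D\Delta$, so $UU^T\succeq(D\Delta)^{-2d}I$. Since $\operatorname{tr}(QUU^T)\le D$, we get $\operatorname{tr}Q\le D(D\Delta)^{2d}\le1/\lambda$. ∎

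We also record two properties of the sequence (2). It is decreasing, and

$$
\log(1/\beta_{L+1})=\beta_1+\dots+\beta_L=1+f_L. \tag{4}
$$

Moreover, $1+x\le e^x\le1+x+x^2$ on $[0,1]$ gives $1\le1/\beta_{j+1}-1/\beta_j\le1+\beta_j$. Hence $\beta_j\le1/j$, and

$$
L+1\le e\rho_L^2=1/\beta_{L+1}\le L+2+\log L. \tag{5}
$$

## 3 Nested Ellipsoids and a Dynamic Algorithm

Section 3.1 shows how to enlarge an ellipsoid so that it covers most of a point set, with a bound on its size that survives deletions. Section 3.2 bounds the volume after $L$ such enlargements. Section 3.3 turns these results into a data structure.

For $Q\succeq0$ and $P\succ0$, let $\mu_1(QP)\ge\dots\ge\mu_D(QP)\ge0$ be the eigenvalues of $QP$. They are also the eigenvalues of $Q^{1/2}PQ^{1/2}$, so each is nondecreasing in $P$.

### 3.1 Enlarging an Ellipsoid

Given $\theta\in(0,1]$, let $\eta$ be the largest power of two not exceeding $\theta/(10D)$. Powers of two may have negative exponents. Put
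$$
T=\big\lceil16D^2\eta^{-2}\log(\Gamma/\lambda)\big\rceil,\qquad \sigma=\big\lceil3T(D+T)/\eta\big\rceil .
$$
Algorithm 1 maintains a matrix $Z\succ0$, which accounts for the old ellipsoid, and weights $w_q\ge0$ on the points. We abbreviate
$$
W=\sum_qw_qqq^T,\qquad M=Z+W,\qquad \kappa(y)=y^TM^{-1}y .
$$

---

**Algorithm 1** Enlarges $P$ to cover all but $\sigma r$ points of $A$

**Require:** a matrix $P\succeq\lambda I$, a set $A$ of input points, an integer $r\ge0$

Set $Z\leftarrow P$ and $w\leftarrow0$. As long as one of the following moves applies, perform it.

1. If $V=\{q\in A:\kappa(q)>1+2\eta\}$ has more than $\sigma r$ elements, add to each $w_q$, $q\in V$, the largest power of two not exceeding $\eta/(4|V|\kappa(q))$.
2. If $P\not\preceq(1+2\eta)M$, find $y$ with $\kappa(y)>(1+\eta)\,y^TP^{-1}y$. Add $\xi yy^T$ to $Z$, where $\xi$ is the largest power of two not exceeding $\eta/(4\kappa(y))$.
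3. If $\sum_qw_q>\operatorname{tr}(M^{-1}W)+\eta$, multiply $w$ by $1-\eta/(2D)$.
4. If $\operatorname{tr}(P^{-1}Z)>\operatorname{tr}(M^{-1}Z)+\eta$, multiply $Z$ by $1-\eta/(2D)$.

Return $P'=(1+2\eta)M$, the weights $w$, and $O=V$.

---

In move 2, the matrix $(1+2\eta)P^{-1}-M^{-1}$ is not positive semidefinite, so symmetric Gaussian elimination yields a suitable $y$. The gap between $2\eta$ and $\eta$ will be used to round it.

**Lemma 3.1** *Algorithm 1 stops after at most $T$ moves, each taking $O(|A|D^2+D^3)$ arithmetic operations. Its output has the following properties.*

*(a) $P'\succeq P$, $|O|\le\sigma r$, and $P'$ covers every point of $A\setminus O$.*

*(b) Let $A'\subseteq A$ omit at most $r$ points, and let $Q\succeq0$ satisfy $\sum_{q\in A'}w_q\,q^TQq\le\sum_{q\in A'}w_q$. Then*
$$
\sum_{j=1}^D\mu_j(QP')\le(1+\theta)\sum_{j=1}^D\max\{1,\mu_j(QP)\}. \tag{6}
$$
*In particular, (6) holds for every $Q$ that is feasible for $A'$.*

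**Proof.** *Number of moves.* Let $u=\operatorname{tr}(P^{-1}Z)+\sum_qw_q$ and $\Phi=\log\det(P^{-1}M)-u$. Initially $\Phi=-D$. Since $\operatorname{tr}(P^{-1}M)\le u\Gamma/\lambda$, the arithmetic-geometric mean inequality gives
$$
\Phi\le D\log(\Gamma/\lambda)+D\log(u/D)-u\le D\log(\Gamma/\lambda)-D .
$$
It suffices to show that every move increases $\Phi$ by at least $\eta^2/(16D)$. We use the bound
$$
\log\det(M+Y)\ge\log\det M+\operatorname{tr}(M^{-1}Y)-\|M^{-1/2}YM^{-1/2}\|_F^2,
$$
which holds for $Y\succeq-M/2$.

Moves 1 and 2 add a matrix $Y\succeq0$ with $t=\operatorname{tr}(M^{-1}Y)\in(\eta/8,\eta/4]$, and they increase $u$ by at most $t/(1+\eta)$. Their gain is at least
$$
t-t^2-\frac t{1+\eta}\ge t\Big(\frac\eta2-t\Big)\ge\frac{\eta^2}{32}.
$$
Moves 3 and 4 gain at least $\frac{\eta}{2D}\,\eta-D\big(\frac\eta{2D}\big)^2=\frac{\eta^2}{4D}$. As $D\ge2$, there are at most $T$ moves. No move increases $u$ by more than $1$, so $u\le D+T$ throughout.

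Part (a) holds because moves 1 and 2 do not apply at the end. We prove (b) in three steps.

*The omitted points carry little weight.* We claim that at the end

$$
\sum_{q\in A\setminus A'}w_qqq^T\preceq\eta M. \tag{7}
$$

We may assume $r\ge1$. Consider $\ell_q=w_q\,q^T(P+W)^{-1}q$, which is initially zero. Moves 2 and 4 do not change it. Move 3 does not increase it, since $c(P+cW)^{-1}\preceq(P+W)^{-1}$ for $0<c\le1$.

Before any move we have $Z\preceq(D+T)P$, and hence $(P+W)^{-1}\preceq(D+T)M^{-1}$. Move 1 can only decrease $(P+W)^{-1}$, so it increases $\ell_q$ by at most $(D+T)/|V|\le(D+T)/(\sigma r)$. Thus $\ell_q\le\eta/(3r)$ at the end. Now (7) follows from $w_qqq^T\preceq\ell_q(P+W)$ and $P+W\preceq3M$.

*The matrix $Z$ is nearly dominated by $P$.* At the end, $N=(1+2\eta)P^{-1}-M^{-1}\succeq0$. Since move 4 does not apply,
$$
\operatorname{tr}(NZ)\le\eta+2\eta\operatorname{tr}(P^{-1}Z)\le\eta+2\eta(D+\eta)\le3D\eta .
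$$
Using $Z\preceq M$, we obtain
$$
Z^{1/2}P^{-1}Z^{1/2}\preceq Z^{1/2}M^{-1}Z^{1/2}+Z^{1/2}NZ^{1/2}\preceq(1+3D\eta)I .
$$
Hence $\tilde Z=P^{-1/2}ZP^{-1/2}$ lies between $0$ and $(1+3D\eta)I$. With $x=\sum_j\max\{0,\mu_j(QP)-1\}$, this gives

$$
\operatorname{tr}(QZ)-\operatorname{tr}(P^{-1}Z)=\operatorname{tr}\big(\tilde Z(P^{1/2}QP^{1/2}-I)\big)\le(1+3D\eta)\,x. \tag{8}
$$

*Conclusion.* Since moves 3 and 4 do not apply, $u\le D+2\eta$. By (7), the hypothesis on $Q$, and (8),
$$
(1-\eta)\operatorname{tr}(QM)\le\operatorname{tr}(QZ)+\sum_{q\in A'}w_q\le u+(1+3D\eta)x\le(1+3D\eta)(D+x).
$$
Finally, $D+x=\sum_j\max\{1,\mu_j(QP)\}$, and $(1+2\eta)(1+3D\eta)/(1-\eta)\le1+\theta$ by the choice of $\eta$. ∎

### 3.2 A Chain of Enlargements

Inequality (6) lets the trace of $QP$ grow by about $D$ in each step, so it immediately bounds the determinant by about $L^D$. The sharp bound uses a further observation: an eigenvalue that has exceeded $1$ no longer creates room for growth.

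**Lemma 3.2** *Let $0\le\theta\le1/(2L)$. For $j=1,\dots,D$, let $0\le x_{0j}\le x_{1j}\le\dots\le x_{Lj}$, with $x_{0j}\le1$. Suppose that*
$$
\sum_jx_{ij}\le(1+\theta)\sum_j\max\{1,x_{i-1,j}\},\qquad i=1,\dots,L .
$$
*Then $\sum_jx_{Lj}\le2LD$ and $\prod_jx_{Lj}\le\exp\big(D(f_L+2\theta L^2)\big)$.*

**Proof.** By induction on $i\ge1$, $\sum_j\max\{1,x_{i-1,j}\}\le(1+\theta)^{i-1}iD$ and $\sum_jx_{ij}\le(1+\theta)^iiD$. As $(1+\theta)^L\le2$, the first claim follows. With $g_{ij}=x_{ij}-\max\{1,x_{i-1,j}\}$, we also get $\sum_jg_{ij}\le2\theta LD$.

Put $c_i=\beta_{L+1-i}$, so that $c_1<\dots<c_L=1$. By (4), $\sum_ic_i=1+f_L$ and $\log c_k=-\sum_{i>k}c_i$.

Fix $j$, and assume $x_{Lj}>0$, since otherwise the product vanishes. Let $k$ be the least index with $x_{kj}>1$, or $k=L$ if there is none. Then:

- $g_{ij}\ge-1$ for $i<k$;
- $g_{kj}=x_{kj}-1$;
- $g_{ij}=x_{ij}-x_{i-1,j}\ge0$ for $i>k$.

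Since the $c_i$ increase and $t\ge1+\log t$,
$$
\sum_ic_ig_{ij}\ \ge\ c_kx_{Lj}-\sum_{i\le k}c_i\ \ge\ 1+\log x_{Lj}+\log c_k-\sum_{i\le k}c_i\ =\ \log x_{Lj}-f_L .
$$
Summing over $j$ and using $\sum_ic_i\le L$ proves the second claim. ∎

### 3.3 The Data Structure and Its Analysis

Let $B=\lceil n^{1/L}\rceil$ and $r_i=B^{L-i}$ for $i=0,\dots,L$. Let $\theta=\epsilon/(2L^2)$. Level $i\in\{1,\dots,L\}$ stores a matrix $P_i$ and a set $O_i$. Initially $P_0=\dots=P_L=\lambda I$, and all the sets are empty. The matrix $P_0$ never changes.

---

**Algorithm 2** Processes update number $t$

1. Apply the update to $S$.
2. For $i=1,\dots,L$, in this order, if $r_i$ divides $t$, rebuild level $i$:
   - If $i=1$, let $A_1=S$. Otherwise, let $A_i$ consist of the points of $S$ that lie in $O_{i-1}$ or were inserted after level $i-1$ was last rebuilt.
   - Run Algorithm 1 on $(P_{i-1},A_i,r_i-1)$ to obtain $P_i$, weights on $A_i$, and $O_i$.
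3. Return $E(P_L)$.

---

**Theorem 3.1** *Let $L\ge1$ be an integer and $\epsilon\in(0,1]$. Algorithm 2 is deterministic and has amortized update time*
$$
n^{1/L}\,\mathrm{poly}(d,L,1/\epsilon,\log n\Delta).
$$
*After every update, $E(P_L)\supseteq S$. If $S$ is full-dimensional, then $E(P_L)$ is a $(1+\epsilon)\rho_L$-approximation.*

**Proof.** Whenever level $i-1$ is rebuilt, so is level $i$. Hence the current $P_i$ was computed from the current $P_{i-1}$, unless both still equal $P_0$. In particular, $P_0\preceq P_1\preceq\dots\preceq P_L$.

*Containment.* We claim that just after level $i$ is rebuilt, $P_i$ covers $S\setminus O_i$. For points of $A_i$, this is Lemma 3.1(a). A point of $S\setminus A_i$ was present when level $i-1$ was last rebuilt, and it does not lie in $O_{i-1}$. By induction it is covered by $P_{i-1}$, and so by $P_i$. Level $L$ is rebuilt at every update with $r=0$. Thus $O_L=\emptyset$, and $P_L$ covers $S$.

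*Volume.* Let $S$ be full-dimensional, and let $Q$ be feasible for $S$. At most $r_i-1$ points of $A_i$ have been deleted since level $i$ was rebuilt. So (6) holds for each pair $(P_{i-1},P_i)$; it is trivial for a level that has never been rebuilt. By Lemma 2.2, the numbers $x_{ij}=\mu_j(QP_i)$ satisfy the hypotheses of Lemma 3.2. Therefore

$$
\operatorname{tr}(QP_L)\le2LD,\qquad \det(QP_L)\le(e^\epsilon\rho_L^2)^D. \tag{9}
$$

Take $Q=Q^*$, apply Lemma 2.1, and use $e^{\epsilon/2}\le1+\epsilon$.

*Time.* We have $|A_1|\le n\le r_0$ and $|A_i|\le(\sigma+1)r_{i-1}$. During the first $t$ updates, level $i$ is rebuilt at most $t/r_i$ times. Since $r_{i-1}/r_i=B$, Lemma 3.1 gives an amortized cost of $O(LB\sigma TD^3)$ arithmetic and dictionary operations.

It remains to bound the lengths of the numbers. During Algorithm 1,
$$
2^{-T}P\preceq M\preceq(D+T)(\Gamma/\lambda)P .
$$
Hence all matrices $M$ and $P_i$ have eigenvalues in $[2^{-\Pi},2^\Pi]$, where $\Pi=\mathrm{poly}(d,L,1/\epsilon,\log\Delta)$.

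In move 2, take $y$ with $\kappa(y)>(1+2\eta)y^TP^{-1}y$, scale it to $\|y\|_\infty=1$, and round it to $O(\Pi+\log(D/\eta))$ binary places. This preserves the inequality with $1+\eta$. The powers of two in moves 1 and 2 have exponents of absolute value $O(\Pi+\log(n\Gamma/\eta))$.

So each move either adds dyadic numbers of polynomial length or multiplies by a fixed short rational. At most $LT$ moves separate $P_L$ from $P_0$, and therefore all numbers have polynomial length. ∎

By (5), the choice $L=\lceil\log_2n\rceil$ gives an $O(\sqrt{\log n})$-approximation in amortized time $\mathrm{poly}(d,\log n\Delta)$. The same data structure also yields a core set and controls widths.

**Corollary 3.1** *Within the time bound of Theorem 3.1, one can maintain a set $X\subseteq S$ of $O(Ld^2)$ points such that, whenever $S$ is full-dimensional,*
$$
\operatorname{vol}E(P_L)\le\big((1+\epsilon)\rho_L\big)^{d+1}\operatorname{vol}\mathrm{MVEE}(X),
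$$
*and the width of $E(P_L)$ in every direction is at most $\sqrt{2LD}$ times that of $X$.*

**Proof.** For each level, keep a balanced binary tree whose leaves are the weighted points of $A_i$. A deleted point gets weight zero. Each node stores the sum of $w_qqq^T$ over its leaves. It also stores at most $D(D+1)/2$ undeleted leaves whose matrices $qq^T$ have this sum as a nonnegative combination. These leaves are obtained from those of the two children as a basic solution of a linear program. A deletion requires $O(\log n)$ such programs per level, and a rebuild requires $O(|A_i|)$.

Keep one more tree of this kind for all of $S$, with unit weights. Let $X$ be the union of the sets stored at the $L+1$ roots. Because of the last tree, $X$ is full-dimensional whenever $S$ is.

The last diagonal entry of $qq^T$ is $1$, so each combination preserves the total weight. Hence every $Q$ that is feasible for $X$ satisfies the hypothesis of Lemma 3.1(b) at every level, and (9) holds for it. Lemma 2.1, applied to $X$, gives the volume bound.

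For the widths, write the narrowest slab with a given normal that contains $X$ as $\{q:|h^Tq|\le1\}$. Then $Q=hh^T$ is feasible for $X$. For $q\in E(P_L)$, the Cauchy–Schwarz inequality and (9) give $(h^Tq)^2\le h^TP_Lh\le2LD$. ∎

Since $|X|$ is polynomial in $d$ and $L$, a static method [7, 16] can be run on $X$ to thin it further, at the cost of another factor $1+\epsilon$ in (1).

## 4 A Matching Lower Bound

We use SETH [12] for randomized algorithms. By the sparsification lemma [13], it implies the following statement.

**Assumption 4.1** For every $\gamma>0$ there is a constant $c$ such that no bounded-error randomized algorithm decides satisfiability of CNF formulas with $N$ variables and at most $cN$ clauses in time $O(2^{(1-\gamma)N})$.

### 4.1 From Disjointness to Tight Frames

Let $h\ge2$, let $p$ be a prime with $h^2<p\le2h^2$, and let $F$ be the field with $p$ elements. Put $G=\{1,\dots,h\}\subseteq F$, $s=(p-h)p$, and
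$$
\Omega=(F\setminus G)\times F\times F^h\times F .
$$
We call $a,b\in\{0,1\}^{h\times h}$ *disjoint* if they have no common entry equal to $1$.

**Lemma 4.1** *Let $\nu\in(0,1)$ be a multiple of $1/p$. In time $2^{O(h\log h)}$ one can compute from $a$ a family $\mathcal C(a)$ of $s$-element subsets of $\Omega$, and from $b$ a set $H(b)\subseteq\Omega$ of size $\nu|\Omega|$, with the following properties.*

*(a) If $a$ and $b$ are disjoint, then some members of $\mathcal C(a)$ form a partition of $H(b)$.*

*(b) Otherwise, $|C\cap H(b)|\le\big(\nu+\frac{2h}{p-h}\big)s$ for every $C\in\mathcal C(a)$.*

**Proof.** Fix $K\subseteq F$ with $|K|=\nu p$. As in [1], let $\hat a$ be the vector of $h$ polynomials of degree less than $h$ whose value at $x\in G$ is column $x$ of $a$. Define $\hat b$ in the same way. Let
$$
H(b)=\{(x,t,y,v)\in\Omega:\ t\,\langle y,\hat b(x)\rangle+v\in K\}.
$$
For each $(x,t,y)$, exactly $\nu p$ values of $v$ qualify, so $|H(b)|=\nu|\Omega|$.

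Let $\pi(x)=\prod_{j\in G}(x-j)$, and for $g\in F^h$ let $a_g(x)=\hat a(x)+\pi(x)g$. Adding a multiple of the vanishing polynomial is a standard device in zero-knowledge proofs; see, e.g., [11]. The family $\mathcal C(a)$ consists of the sets
$$
C(g,\varphi,k)=\{(x,\ t,\ a_g(x),\ k-t\varphi(x)):\ x\in F\setminus G,\ t\in F\},
$$
where $g\in F^h$, $k\in K$, and $\varphi$ is any polynomial of degree less than $2h$ that vanishes on $G$. There are at most $p^{2h+1}$ such sets.

The polynomial $\psi_g=\langle a_g,\hat b\rangle$ has degree less than $2h$. At $x\in G$ it counts the common ones of $a$ and $b$ in column $x$. Since $p>h$, it vanishes on $G$ if and only if $a$ and $b$ are disjoint. The element of $C(g,\varphi,k)$ indexed by $(x,t)$ lies in $H(b)$ if and only if

$$
t\big(\psi_g(x)-\varphi(x)\big)+k\in K. \tag{10}
$$

If $a$ and $b$ are disjoint, the sets $C(g,\psi_g,k)$ belong to $\mathcal C(a)$, and by (10) they lie in $H(b)$. Each $(x,t,y,v)\in H(b)$ belongs to exactly one of them. Indeed, $\pi(x)\ne0$, so the equation $y=a_g(x)$ determines $g$, and then $k=v+t\psi_g(x)\in K$. This proves (a).

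If they are not disjoint, then $\psi_g\ne\varphi$, so the two polynomials agree at fewer than $2h$ points. For every other $x$, exactly $\nu p$ values of $t$ satisfy (10). This proves (b). ∎

We turn sets into points as follows. Take a Sylvester–Hadamard matrix whose order lies in $[s,2s)$, and keep its first $s$ columns. For a set $C$ of $s$ coordinates, let $U(C)$ consist of the rows of this matrix, placed on $C$, and their negatives. These are at most $4s$ vectors with entries $\pm1$ on $C$ and $0$ elsewhere. The average of $uu^T$ over $U(C)$ is the identity on the coordinates in $C$.

### 4.2 The Reduction

**Theorem 4.1** *Suppose that Assumption 4.1 holds. Fix an integer $L\ge2$, a constant $\rho\in[1,\rho_L)$, and $\delta\in[0,1/(L-1))$. No algorithm with expected amortized update time $n^\delta\,\mathrm{poly}(d,\log n\Delta)$ can report, after each update that leaves $S$ full-dimensional, a number $v$ such that*
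$$
\operatorname{vol}\mathrm{MVEE}(S)\le v\le\rho^{\,d+1}\operatorname{vol}\mathrm{MVEE}(S)
$$
*with probability at least $2/3$. This holds even if the updates are fixed in advance, $d=n^{o(1)}$, and $\Delta=(\log n)^{O(1)}$.*

**Proof.** Fix $c$, and consider a formula with $N$ variables and at most $cN$ clauses. All asymptotic notation refers to $N\to\infty$ with $c$ and $L$ fixed. We may assume that $L$ divides $N$. Split the variables into $L$ equal blocks, and write an assignment as $(z_1,\dots,z_L)$. Each block has $B=2^{N/L}$ values.

Let $h=\lceil\sqrt{cN}\rceil$, and index the clauses by distinct entries of an $h\times h$ matrix. For a suffix $(z_{i+1},\dots,z_L)$, let $a(z_{i+1},\dots,z_L)$ mark the clauses in which it satisfies no literal. Define $b(z_1,\dots,z_i)$ in the same way for a prefix. The two matrices are disjoint exactly when the combined assignment satisfies the formula.

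*The point sets.* Let $c_i=\beta_{L+1-i}$, as in Lemma 3.2. For $i<L$, put
$$
\nu_i=\lceil c_ip\rceil/p,\qquad \nu_i'=\nu_i+2h/(p-h),
$$
and let $\nu_L'=1$. Both $\nu_i$ and $\nu_i'$ tend to $c_i$. The dimension is $d=p^{L-1}|\Omega|=2^{o(N)}$.

Fix $z_1,\dots,z_{L-1}$, and let $J_1=\{1,\dots,d\}$. For $i=1,\dots,L-1$, split $J_i$ into consecutive groups of $|\Omega|$ coordinates, and identify each group with $\Omega$. Using Lemma 4.1 with $\nu=\nu_i$, define the following objects.

- $S_i$ is the union of the sets $N^iU(C)$, taken over all groups, all suffixes $(z_{i+1},\dots,z_L)$, and all $C\in\mathcal C(a(z_{i+1},\dots,z_L))$.
- $H_i\subseteq J_i$ is the union of the copies of $H(b(z_1,\dots,z_i))$ in all groups.
- $J_{i+1}=J_i\setminus H_i$.

The splitting is possible because $|J_i|=d\prod_{j<i}(1-\nu_j)$ is a multiple of $|\Omega|$. Finally, let
$$
H_L=J_L,\qquad S_L=\{\pm N^Ls\,e_j:j\in H_L\},\qquad S_0=\{\pm e_1,\dots,\pm e_d\}.
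$$
The set $S=S_0\cup\dots\cup S_L$ is full-dimensional and symmetric about the origin. Its coordinates are integers of size $N^{O(1)}$. For $1\le i<L$, the points of $S_i$ have norm $R_i=N^i\sqrt s$, and those of $S_L$ have norm $R_L=N^Ls$.

The sets $H_1,\dots,H_L$ partition the coordinates. Put $d_i=|H_i|$ and
$$
v_0=\omega_d\prod_{i=1}^LR_i^{d_i}.
$$
These numbers do not depend on $z_1,\dots,z_{L-1}$.

*Large volume for a satisfying assignment.* Suppose that $(z_1,\dots,z_{L-1})$ extends to a satisfying assignment. By Lemma 4.1(a), each $H_i$ with $i<L$ is partitioned into sets $C$ with $N^iU(C)\subseteq S$.

By symmetry, $\mathrm{MVEE}(S)=\{x:x^TQx\le1\}$ for a $d\times d$ matrix $Q$. Averaging its constraints over $N^iU(C)$ gives $\sum_{j\in C}Q_{jj}\le N^{-2i}$. So the mean of $Q_{jj}$ over $H_i$ is at most $R_i^{-2}$. The same holds for $i=L$, because of $S_L$. Hadamard's inequality and the arithmetic-geometric mean inequality give $\det Q\le\prod_iR_i^{-2d_i}$. Hence

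$$
\operatorname{vol}\mathrm{MVEE}(S)\ge v_0. \tag{11}
$$

*Small volume for an unsatisfiable formula.* Suppose now that the formula is unsatisfiable. Let $Q$ be diagonal, with the entry $(1-1/N)/(\nu_i'R_i^2)$ on the coordinates in $H_i$.

A point $x\in S_i$ with $1\le i<L$ is supported on $H_i\cup\dots\cup H_L$. By Lemma 4.1(b), the coordinates in $H_i$ contribute at most $1-1/N$ to $x^TQx$. For $j>i$ we have $R_j\ge NR_i$ and $\nu_j'\ge\beta_L$. So the other coordinates contribute at most $1/(\beta_LN^2)$, which is at most $1/N$ for large $N$. The points of $S_0$ and $S_L$ also satisfy $x^TQx\le1$. Thus, for every choice of $z_1,\dots,z_{L-1}$,

$$
\operatorname{vol}\mathrm{MVEE}(S)\le v_0\,(1-1/N)^{-d/2}\prod_{i<L}(\nu_i')^{d_i/2}. \tag{12}
$$

*The gap.* As $N\to\infty$, the quantity $\frac1d\sum_{i<L}d_i\log(1/\nu_i')$ tends to
$$
F_L=\sum_{i<L}c_i\log(1/c_i)\prod_{j<i}(1-c_j).
$$
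Separating the first term gives $F_L=\beta_L\log(1/\beta_L)+(1-\beta_L)F_{L-1}$, with $F_1=0$. By (4) and induction,
$$
F_L=\beta_L(1+f_{L-1})+(1-\beta_L)f_{L-1}=f_L .
$$
So the right-hand side of (12) is $v_0(\rho_L-o(1))^{-d}$. For large $N$, a correct estimate is at least $v_0$ in case (11) and at most $v_0/2$ in case (12).

*The updates.* Insert $S_0$, and traverse the tree of prefixes $(z_1,\dots,z_{L-1})$ depth first. The set $S_i$ depends on the prefix only through $J_i$, and hence only on $z_1,\dots,z_{i-1}$. Insert $S_i$ on entering the node $(z_1,\dots,z_{i-1})$, and delete it on leaving. At each leaf the current set is exactly $S$, and we read the estimate.

There are $B^{i-1}$ nodes at depth $i-1$, and $|S_i|\le B^{L-i}2^{o(N)}$. So the number of updates, the time to generate them, and the bound $n$ are all $B^{L-1}2^{o(N)}$.

Run $O(N)$ independent copies of the algorithm and take medians, so that all estimates at the leaves are correct with probability at least $0.9$. By (11) and (12), they decide satisfiability. The expected total time is
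$$
B^{(L-1)(1+\delta)}\,2^{o(N)}=2^{\frac{(L-1)(1+\delta)}{L}N+o(N)} .
$$
We stop the computation if it exceeds ten times this bound. The constant $(L-1)(1+\delta)/L$ is less than $1$ and does not depend on $c$. This contradicts Assumption 4.1. ∎

An explicit $\rho$-approximation yields such an estimate through its determinant, after an arbitrarily small increase of $\rho$. Theorems 3.1 and 4.1 therefore combine as follows.

**Corollary 4.1** *Suppose that Assumption 4.1 holds, and fix $\delta\in(0,1)$. Consider the constants $\rho$ for which a $\rho$-approximation of every full-dimensional $S$ can be maintained in amortized time $n^\delta\,\mathrm{poly}(d,\log n\Delta)$. Their infimum is $\rho_{\lceil1/\delta\rceil}$.*

## 5 Discussion

We have determined, under SETH, how well the volume of the minimum enclosing ellipsoid can be maintained for each fixed exponent of the update time. The two bounds meet because the numbers $c_i$ play dual roles. They are the multipliers in Lemma 3.2, and they are the fractions of the remaining coordinates that the stages of the reduction use up. By [16, Lemma 2.1], the optimal determinant of the D-optimal design problem on the lifted points is a fixed multiple of $(\operatorname{vol}\mathrm{MVEE}(S))^2$. Both bounds therefore apply to that value too, with $\rho_L^2$ in place of $\rho_L$.

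Our update times are amortized, and we have not tried to reduce the degree of the polynomial in $d$, which is large. The lower bound needs the dimension to grow with $n$, as it must in view of [5, 8]. It is also proved only for fixed $L$. For polylogarithmic update time it excludes every constant factor, but it does not identify the optimal growth of the factor with $n$. That rate, worst-case update times, and the removal of the dependence on $\log\Delta$ remain open.
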